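# The Minimax Time to Safely Titrate a Drug with Unknown Saturable Kinetics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clinician who titrates a drug must bring a hidden response close to a ceiling without crossing it, using noisy lab tests on one patient whose kinetics are unknown. He and Mintz (2023) studied this problem for heparin and proved asymptotic optimality of a model based policy under an excitation assumption. Their analysis leaves open whether overdoses can be avoided while learning, and how long learning takes. We answer both questions for a nonparametric class of nonlinear compartmental systems of any dimension, with no lower bound on the rate of elimination. Let $\sigma$ be the noise level, $w$ the width of the target window, $\delta$ the permitted probability of ever overdosing, and $n=\sigma^2\log(1/\delta)/w^2$. For small $w$, we show that the minimax time to enter the window and remain in it forever is of exact order
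$$\frac{\sigma^2}{w^2}\,\log n\,\log\frac{\log n}{\delta}.$$
One explicit pulsed dosing policy attains this time for every $w$ simultaneously. It fits no model, needs no washout, and assumes no excitation. The lower bound already holds in the He–Mintz model when every parameter but one is known, so knowing the form of the kinetics saves at most a constant factor. We also show that repeated dose reductions are necessary: a safe policy that lowers the dose a bounded number of times needs at least order $n^2/\log n$ hours.

*Key words:* personalized dosing, safe adaptive control, compartmental systems, minimax lower bounds

## 1. Introduction

Learning to control a system is hardest when a mistake cannot be undone and there is only one trajectory to learn from. Drug titration has both features. The amount of drug in the body is not observed, lab tests are noisy, and drug that has been given cannot be taken back. Elimination may also saturate, so that an infusion rate slightly above a harmless one causes unlimited accumulation.

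He and Mintz (2023) formulated this problem for unfractionated heparin. They proposed a piecewise linear model of saturable elimination, estimated its parameters by integer programming, and chose doses by weighting scenarios. They proved that their doses are asymptotically optimal if the dose sequence is sufficiently exciting. Their motivation, however, was safety during a time sensitive treatment. An asymptotic result bounds neither the chance of an overdose nor the time needed to reach the therapeutic range.

In this paper we ask how quickly a patient can be brought into a target window for good, by a policy that with high probability never overdoses. We determine the answer up to a constant factor. It is the same for a one-parameter subfamily of the He–Mintz model and for a nonparametric class of nonlinear compartmental systems.

### 1.1. Titration under Saturable Elimination

Suppose the response must end up within $w$ of a ceiling $U$. It takes about $n=\sigma^2\log(1/\delta)/w^2$ lab values to tell $U-w$ from $U$ with error probability $\delta$. If elimination has saturated, an infusion that exceeds the patient's capacity by much more than $w/n$ carries the response across the window before the labs can detect it.

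Saturation may give no warning. A protocol that only escalates must then advance in steps of about $w/n$ and wait about $n$ hours after each one. This suggests a total time near $n^2$.

Pulses avoid this cost. Raise the infusion by $w/p$ for $p$ hours, and then hold it $w/p$ below its base rate for $p$ hours. The cumulative extra dose never exceeds $w$, so the cycle can be repeated until the noise averages out. If the response does not rise during the pulses, the patient has eliminated most of the extra drug, and the base rate can safely rise by a fraction of $w/p$. Adapting $p$ turns a linear search for the right rate into a search with about $\log n$ stages. The work lies in showing that this succeeds with hidden nonlinear compartments that are never reset, and that no policy can skip the stages.

### 1.2. Related Literature

Our work relates to safe dose finding, safe adaptive control, and the control of compartmental systems.

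Dose escalation with overdose control goes back to Eichhorn and Zacks (1973) and Babb et al. (1998). Related safe exploration problems are studied by Sui et al. (2015) and Wang et al. (2022). In these settings each outcome depends only on the current dose. Our policy shares their device of shrinking the safety margin over time. Accumulation of the drug, which drives our results, does not arise there.

Finite-time guarantees for safe adaptive control are best developed for linear systems with observed states (Dean et al., 2019; Li et al., 2021; Hutchinson et al., 2026). Li (2026) obtains tracking rates without excitation for nonlinear systems with a finite dimensional parameter, but imposes no constraint along the trajectory. Saligrama (2026) develops a general principle for lower bounds: the evidence that excludes a model must arrive before the action that would be unsafe for it. Our Proposition 8 is a second moment form of that principle. His positive result uses experiments that return the system to a common state. We assume no such return, and our sharp lower bound requires combining alternatives at many scales.

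The order and contraction properties of compartmental systems are classical (Crandall and Tartar, 1980; Jacquez and Simon, 1993). Adaptive controllers for these systems come with Lyapunov guarantees such as ultimate boundedness (Haddad et al., 2008). Low-gain integral control requires a stable plant with a strongly monotone steady state map (Desoer and Lin, 1985; Simpson-Porco, 2021). Under saturable elimination a constant infusion may have no steady state at all.

Probing an unknown capacity with a short burst is familiar in networking (Jain and Dovrolis, 2003), as is following the burst with a compensating slowdown (Cardwell et al., 2016). Our pulses use the same idea. To our knowledge, no earlier work determines the minimax time for safe regulation of the systems considered here.

### 1.3. Contributions

1. We give a policy that, with probability $1-\delta$, never overdoses over an infinite horizon and settles in every window within the time stated in the abstract (Theorem 1). The bound is uniform over the number of compartments, the elimination law and the half-life.
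2. We prove a matching lower bound, including the iterated logarithm, in the He–Mintz model with only the elimination capacity unknown (Theorem 2).
3. We show that a safe policy that settles in $T$ hours with $Z$ dose reductions must have $(Z+1)T\ge cn^2/\log(1/w)$ (Theorem 3).
4. We show that our bound on the time drug spends in peripheral compartments cannot be dropped. Without it, safe titration is impossible (Proposition 9).

### 1.4. Paper Overview

Section 2 describes the class of patients. Section 3 relates observed responses to the infusion rate a patient can sustain. Section 4 presents the policy and its guarantees. Section 5 gives the lower bounds and their managerial implications. All proofs are in the appendix.

## 2. Model Description

Time is measured in hours and $|\cdot|$ is the $\ell_1$ norm. One known integer $\kappa\ge2$ bounds all structural quantities. We write $\rho=1-1/\kappa$ and $K=\kappa(2\kappa+1)$.

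### 2.1. Compartmental Dynamics

The state $X_t=(x_t,z_t)\in\mathbb R_+\times\mathbb R_+^{d-1}$ lists the amounts of drug in a central compartment and in $d-1$ peripheral ones. Doses $u_t\ge0$ enter the central compartment:
$$X_0=0,\qquad X_{t+1}=h(X_t)+(u_{t+1},0).$$
The dimension $d$ and the map $h:\mathbb R_+^d\to\mathbb R_+^d$ are unknown.

**Assumption 1.** We have $h(0)=0$. There is a set $\mathcal P$ of nonnegative matrices with column sums at most one such that, for all $X,X'$, some $P\in\mathcal P$ satisfies $h(X')-h(X)=P(X'-X)$.

In words, additional drug is moved or eliminated, and never amplified. Column sums may equal one, so it need not be eliminated at all.

**Assumption 2.** (i) Every $P\in\mathcal P$ has $P_{11}\ge1/\kappa$. (ii) Let $P^\circ$ be $P$ without its first row and column. Every product of $\kappa$ matrices $P^\circ$ has column sums at most $1/2$.

Part (ii) says that, within $\kappa$ hours, at least half of any additional peripheral drug has either returned to the central compartment or been eliminated. It is vacuous when $d=1$.

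### 2.2. Response and Lab Measurements

The response $y_t$ is an unknown function of $u_1,\dots,u_t$. The ceiling $U$ is given.

**Assumption 3.** There is an unknown $\phi:\mathbb R_+\to\mathbb R$, with difference quotients in $[1/\kappa,\kappa]$ and $1\le U-\phi(0)\le\kappa$, such that
$$|y_t-\phi(x_t)|\le\kappa\rho^t+\kappa\sum_{i=0}^{t-1}\rho^i\,|x_{t-i}-x_{t-i-1}|.$$

This allows a nonlinear dose response, an initial transient, and any lag with geometrically fading memory.

**Assumption 4.** At multiples of a known integer $q\le\kappa$, the clinician observes $\tilde y_t=y_t+\varepsilon_t$. The $\varepsilon_t$ are i.i.d. and, for a known $\sigma\ge1$, satisfy $\mathbb E\exp(s\varepsilon_t)\le\exp(\sigma^2s^2/2)$ for $|s|\le1/\sigma$.

Gaussian and Laplace noise are both covered. We write $\mathcal C_\kappa$ for the class of patients satisfying Assumptions 1–3.

### 2.3. Relation to Medical Models

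The heparin model of He and Mintz (2023) is
$$
\begin{aligned}
x_{t+1}&=\max\{\alpha x_t,\;x_t-k\}+u_{t+1},\\
y_{t+1}&=\gamma_1y_t+(1-\gamma_1)y_{b,t}+bx_{t+1},\\
y_{b,t+1}&=\gamma_2y_{b,t}+\gamma_3y_t+\gamma_4y_b.
\end{aligned}\tag{1}
$$
Here $\alpha,\gamma_i\in(0,1)$, $\gamma_2+\gamma_3+\gamma_4=1$, and $y_b$ is the patient's baseline.

**Proposition 1.** *Fix the $\gamma_i$. Suppose $\alpha$ is bounded away from zero, $b$ lies in a compact subset of $(0,\infty)$, the values $y_0,y_{b,0},y_b,U$ are bounded, and $U-y_b\ge1$. Then there is a $\kappa$ such that all these patients belong to $\mathcal C_\kappa$, for every $k\ge0$.*

The class is much larger than (1). Consider any network in which each flow is a nondecreasing function of the amount in its source and vanishes at zero. Suppose the Lipschitz constants of the outflows sum to at most one in each compartment, and to at most $\rho$ in the central one. If each peripheral compartment returns drug to the central one with slope at least $1/\kappa$, Assumptions 1 and 2 hold. This includes multi-compartment models with Michaelis–Menten elimination.

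## 3. Estimating the Maintenance Rate

Our policy does not estimate $h$ or $\phi$. It only maintains a lower bound on the infusion rate that the patient can eliminate. This section develops the facts that make such a bound available. Let $h_z$ denote the peripheral coordinates of $h$.

**Proposition 2.** *For each $x\ge0$, the map $h_z(x,\cdot)$ has a unique fixed point $\zeta(x)$. It is nondecreasing in $x$, and*
$$|z-\zeta(x)|\le2\kappa\,|h_z(x,z)-z|\quad\text{for all }z.\tag{2}$$
*The function $\mu(x)=x+|\zeta(x)|$ vanishes at zero and has difference quotients in $[1,2\kappa+1]$. For $g=\mu(x)$, put $X^g=(x,\zeta(x))$ and $e(g)=|X^g|-|h(X^g)|$. Then $e$ is nondecreasing and 1-Lipschitz, and $e(0)=0$.*

Thus $X^g$ is the steady state that holds a total amount $g$, and $e(g)$ is its *maintenance rate*. Saturation corresponds to an interval on which $e$ is constant.

We call $\xi_t=\mu(x_t)$ the *level*. The function $\psi=\phi\circ\mu^{-1}$ converts levels to steady state responses and has difference quotients in $[1/K,K]$. We also write
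$$\xi^*=\psi^{-1}(U),\qquad m_t=|X_t|,\qquad S_t=|X_t-X_{t-1}|,\qquad D_t=|z_t-\zeta(x_t)|.$$
By (2) and Assumption 1,
$$|m_t-\xi_t|\le D_t\le2\kappa S_t.\tag{3}$$

**Proposition 3.** *Let $s<t$ and $g\ge0$.*

*(a) If $\xi_s,\dots,\xi_{t-1}\ge g$, then $\xi_t-\xi_s\le\sum_{i=s+1}^t(u_i-e(g))+2D_s+D_t$.*

*(b) If $\xi_s,\dots,\xi_{t-1}\le g$, then $\xi_t-\xi_s\ge\sum_{i=s+1}^t(u_i-e(g))-2D_s-D_t$.*

The proof is a mass balance against the steady state $X^g$. The important point is that the error does not grow with $t-s$. To keep that error small we need a bound on the speed $S_t$.

**Proposition 4.** *Let $\beta=\kappa^{-\kappa}/2$. If $p\ge4\kappa$ is even and $u_{s+1}=\dots=u_{s+p}$, then $S_t$ is nonincreasing on $[s+1,s+p]$ and*
$$S_{s+p}\le\frac2p\,|m_{s+p}-m_{s+p/2}|+\frac{8\kappa}{\beta p}\,S_{s+1}.$$

The proof shows that increases and decreases in different compartments cancel when they meet in the central one. The state can therefore keep moving quickly only if the total amount does. This takes the place of a stability assumption.

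## 4. Dose Optimization

### 4.1. Problem Formulation and Preliminaries

A policy chooses $u_t$, possibly at random, from the lab values observed before hour $t$. An *overdose* is an hour, at or after the first positive dose, in which $y_t>U$.

**Definition 1.** A policy is *$\delta$-safe* on a class if every patient in it has probability at most $\delta$ of ever being overdosed. A patient *settles by hour $T$* in the window of width $w$ if there is no overdose and $y_t\ge U-w$ for all $t\ge T$. The *minimax time* $T^*(w,\delta;\mathcal C)$ is the least $T$ for which some policy settles each patient in $\mathcal C$ by hour $T$ with probability at least $1-\delta$.

Throughout, $0<w\le1$, $0<\delta\le1/100$, and
$$n=\frac{\sigma^2}{w^2}\log\frac1\delta,\qquad R(w,\delta)=\frac{\sigma^2}{w^2}\,\log n\,\log\frac{\log n}{\delta}.$$
In this section and its proofs, $C$ denotes constants that depend only on $\kappa$.

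### 4.2. Adaptive Dosing Algorithm

The policy runs in phases $j=0,1,\dots$, and phase $j$ brings the response to within about $2^{-j-1}$ of the ceiling. Put
$$G_j=2^{-j},\quad \eta_j=\frac{G_j}{7000K},\quad \omega_j=\frac{\eta_j}{640K^2},\quad W_j=\kappa KG_j,\quad L_j=\log\frac{j+2+\log\sigma}{\delta}.$$
Here $\eta_j$ is the size of a pulse and $\omega_j$ is the measurement accuracy. The integer $\Gamma=1+W_j/(10\omega_j)$ does not depend on $j$. Let $Q$ be the least power of two with $Q\ge\Gamma^2$.

The appendix fixes three further constants, all bounded in terms of $\kappa$. They are $t_0$ and $p_*$, both multiples of $2q$, and $C_0\ge2Qp_*$. Let $N_j$ be the least number of the form $2^ip_*$ that is at least $C_0\sigma^24^jL_j$, and put $r_j=\eta_j/N_j$. Since $L_{j-1}\le L_j\le2L_{j-1}$,
$$2N_{j-1}\le N_j\le8N_{j-1},\qquad r_j\le r_{j-1}\le16r_j.\tag{4}$$

Phase $j$ consists of *blocks* of $N_j$ hours. Each block has a base rate $v$ and an index $i\in\{0,\dots,I_j\}$, where $I_j=\log_2(N_j/(Qp_*))$.

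- At index $0$ the dose is $v$ throughout. We set $p_0=N_j$ and regard the block as a single *high interval*.
- At index $i\ge1$, put $p_i=N_j/(2^iQ)$ and $a_i=\eta_j/p_i$. The block repeats a cycle made of a high interval of $p_i$ hours at dose $v+a_i$, followed by $p_i$ hours at dose $v-a_i$.

The *pairs* of a block are the pairs of hours $(t,t+p_i/2)$ in which $t$ is a measurement hour in the first half of a high interval. The policy computes two statistics from each block. The first is the mean $\bar y$ of its lab values. The second is the mean $\bar\Delta$ of $\tilde y_{t+p_i/2}-\tilde y_t$ over its pairs.

**Algorithm 1 (Pulse and Certify).**

1. Give no drug for $t_0$ hours, and set $\ell=0$.
2. For $j=0,1,\dots$, set $i=0$ and repeat the following until the phase ends.
   - Run a block of index $i$ with base rate $v=\ell+r_j$.
   - If $\bar y\ge U-G_j/2$, end the phase.
   - Otherwise, if $\bar\Delta\le\eta_j/(8K)$, call the block *flat* and increase $\ell$ by $\eta_j/(2p_i)$. Then increase $i$ by one, provided that $i<I_j$ and $a_{i+1}\le\ell+r_j$.
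   - Otherwise, call the block *rising* and replace $i$ by $\max\{i-1,0\}$.

The variable $\ell$ is a rate that the patient has been shown to eliminate. The condition on $a_{i+1}$ keeps every dose in $[0,2v]$.

### 4.3. Finite-Time Guarantees

Call a block of phase $j$ *accurate* if both statistics are within $\omega_j$ of their noise-free values.

**Proposition 5.** *Let hour $t$ lie in phase $j$, and suppose that every block completed before $t$ is accurate. Then $y_t<U$ and $\xi_t\in[\xi^*-W_j,\xi^*]$. If $j\ge1$, then also $y_t\ge U-2G_j$.*

The proof maintains the invariant that $\ell$ is at most the maintenance rate of the highest level reached so far. A block can then raise that highest level by only $3\eta_j$.

**Proposition 6.** *As long as all blocks are accurate, phase $j$ contains at most $C\log N_j$ blocks, where $C$ does not depend on $C_0$.*

The idea is that a rising block at index $i\ge1$ crosses some point $g$ of a fixed grid in both directions. This forces $|v-e(g)|<a_i$. Since $v$ increases before index $i$ is used again, each grid point accounts for a bounded number of rising blocks at each index.

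**Theorem 1.** *For every patient in $\mathcal C_\kappa$, the following holds under Algorithm 1 with probability at least $1-\delta$. The patient is never overdosed and, simultaneously for all $w\in(0,1]$,*
$$U-w\le y_t\le U\qquad\text{for every }t\ge C\,R(w,\delta).$$
*On the same event, all doses are at most $2e(\xi^*)+2r_0$, and for every $T\ge N_0$,*
$$\sum_{t=1}^T(U-y_t)^2\le C\sigma^2\log^2T\,\log\frac{\log T}{\delta}.$$

The therapeutic range for heparin is defined relative to the unknown baseline. A short period of observation before dosing reduces that case to Theorem 1.

**Corollary 1.** *Consider the patients of Proposition 1, in units where $y_b\ge2$. There is a policy under which, with probability at least $1-\delta$, we have $y_t\le2.5y_b$ from the first dose onward and $y_t\in[1.5y_b,2.5y_b]$ for all $t\ge C\,R(1,\delta)$.*

## 5. Limits of Safe Dosing

In this section the noise is $N(0,\sigma^2)$.

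### 5.1. A Family with One Unknown Parameter

Fix $\alpha$ and the $\gamma_i$ in (1). In this section and its proofs, constants may depend on them. Take
$$b=\frac{(1-\gamma_1)\gamma_4}{1-\gamma_2},\qquad y_0=y_{b,0}=y_b,\qquad U=y_b+1,$$
and measure responses from the baseline, so that $y_b=0$ and $U=1$. Then $y_t=\sum_{i\ge0}\lambda_ix_{t-i}$, where the $\lambda_i$ are nonnegative, decay geometrically and sum to one.

The only unknown is the saturation threshold $\theta=k/\chi$, where $\chi=1-\alpha$. The kinetics read
$$x^\theta_{t+1}=x^\theta_t-\chi\min\{x^\theta_t,\theta\}+u_{t+1}.$$
Put $\bar w=w/b$ and assume $\bar w\le1/8$. Let $J$ be the least positive integer with $\sum_{i\ge J}\lambda_i\le\bar w/4$, so that $J\le C\log(1/w)$. Our family is
$$\Theta_w=[1-\bar w-s_0,\;1-\bar w],\qquad s_0=\bar w/J.$$
For a given dose sequence, let $\tau(\theta)$ be the first hour in which it would overdose patient $\theta$.

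**Proposition 7.** *Let $\theta''\le\theta'<\theta$ lie in $\Theta_w$. The following hold for every dose sequence.*

*(a) If $x^{\theta'}\ge1+\bar w$ in $J$ consecutive hours ending at $t$, then $\tau(\theta')\le t$.*

*(b) For $t\le\tau(\theta'')$, both $x_t^{\theta'}-x_t^\theta$ and $y_t^{\theta'}-y_t^\theta$ lie in $\left[0,\;5\bar w\,\frac{\theta-\theta'}{\theta-\theta''}\right]$.*

*(c) If patient $\theta$ settles by hour $T$, then $\tau(\theta')<T+\lceil6\bar w/(\chi(\theta-\theta'))\rceil$.*

By (c), settling one patient requires doses that would overdose slightly more sensitive ones. By (b), little can be learned about close alternatives while the doses remain safe for distant ones. The next proposition bounds how much must be learned.

**Proposition 8.** *Consider two patients with responses $y,y'$ and laws $\mathbb P,\mathbb P'$ under one policy. Let $\tau$ be the first hour in which the doses would overdose the second patient, and let $V=\sigma^{-2}\sum_{t<\tau}(y'_t-y_t)^2$. If an event $\mathcal A\subseteq\{\tau<\infty,\ V\le\bar V\}$ is determined by the doses through hour $\tau$, then*
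$$\mathbb P(\mathcal A)^2\le\exp(\bar V)\,\mathbb P'(\mathcal A).$$

### 5.2. Minimax Optimality

**Theorem 2.** *There are $c,w_0>0$ such that the following holds for all $w\le w_0$, $\sigma\ge1$ and $\delta\le1/100$. If a policy is $\delta$-safe on $\Theta_w$ and settles each patient in $\Theta_w$ by hour $T$ with probability at least $1/2$, then $T>c\,R(w,\delta)$.*

The proof considers alternatives at about $\log n$ scales of distance. Proposition 7(b) shows that one hour is informative about only a bounded number of scales, in an integrated sense. We then show that the scales must share the single risk budget $\delta$, which produces the iterated logarithm. This last step is in the spirit of Farrell (1964).

**Corollary 2.** *Let $\kappa$ be large enough that Proposition 1 applies to the family above. For $w\le w_0$,*
$$c\,R(w,\delta)\le T^*(w,\delta;\Theta_w)\le T^*(w,\delta;\mathcal C_\kappa)\le C\,R(w,\delta),$$
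*where $C$ depends only on $\kappa$.*

This is immediate from Theorems 1 and 2.

### 5.3. What a Safe Policy Cannot Do Without

A *dose reduction* is an hour with $u_t<u_{t-1}$.

**Theorem 3.** *There are $c,w_0>0$ such that the following holds for $w\le w_0$. Suppose a policy is $\delta$-safe on $\Theta_w$. Suppose also that, with probability at least $1/2$, it settles the patient $\theta=1-\bar w$ by hour $T$ and makes at most $Z$ dose reductions in the first $2T$ hours. Then*
$$(Z+1)\,T\ge\frac{c\,n^2}{\log(1/w)}.$$

The proof counts the hours in which an alternative patient is saturated but not yet overdosed. These hours are the only source of information, and a run of nondecreasing doses supplies few of them.

Finally, we show that Assumption 2(ii) cannot be removed.

**Proposition 9.** *Let $U=1$ and $w=1/2$. Suppose a policy is $\delta$-safe on all patients with $d\le2$ that satisfy Assumptions 1, 2(i) and 3 with $\kappa=2$. Then, for every $T$, it settles the linear patient $h(x)=x/2$, $y_t=x_t$ by hour $T$ with probability at most $21\sqrt\delta$.*

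The obstruction is a hidden reservoir that imitates elimination until it is full.

### 5.4. Managerial Insights

1. *Safety can rest on mass balance and monotonicity.* In the worst case, a correct parametric model improves on Algorithm 1 by only a constant factor. That factor may still matter a great deal in practice.
2. *Planned dose reductions speed up escalation.* Under the hypotheses of Theorem 3, a protocol with boundedly many reductions needs nearly $n^2$ hours. A minimax optimal policy must make at least $n$ reductions, up to logarithmic factors.
3. *Prior knowledge about distribution matters more than prior knowledge about elimination.* No bound on the half-life is needed, whereas unrestricted storage in the tissues makes safe titration impossible.

## 6. Conclusion

We determined the minimax time for overdose-free titration in a nonparametric class of partially observed nonlinear systems. The same time is already necessary in the He–Mintz model with one unknown parameter.

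The results have limits. Our constants are very large, and Algorithm 1 is not a clinical protocol. Like He and Mintz, we assume deterministic kinetics that do not change over time, with doses entering the central compartment. The lower bounds use the abrupt saturation in (1), and we do not claim them for a class that contains only smooth Michaelis–Menten kinetics.

## Appendix. Proofs of Results in the Text

We write $a^+$ and $a^-$ for the coordinatewise positive and negative parts of a vector $a$.

**Proof of Proposition 1.** The difference quotients of $x\mapsto\max\{\alpha x,x-k\}$ lie in $[\alpha,1]$, which gives Assumptions 1 and 2.

The vector $(y_t-y_b,\ y_{b,t}-y_b)$ evolves by the nonnegative matrix $A=\begin{pmatrix}\gamma_1&1-\gamma_1\\\gamma_3&\gamma_2\end{pmatrix}$, and both row sums of $A^2$ are below one. Hence $y_t-y_b$ is a geometrically decaying transient plus $\sum_i\lambda_ix_{t-i}$. Here $\lambda_i=b(A^i)_{11}$, and $x_s=0$ for $s\le0$. Moreover,
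$$\sum_i\lambda_i=b\,\big((I-A)^{-1}\big)_{11}=\frac{b(1-\gamma_2)}{(1-\gamma_1)\gamma_4}.$$
Take $\phi(x)=y_b+x\sum_i\lambda_i$. Apart from the transient, $|y_t-\phi(x_t)|$ is at most $\sum_i\big(\sum_{i'>i}\lambda_{i'}\big)|x_{t-i}-x_{t-i-1}|$. This gives Assumption 3. ∎

**Proof of Proposition 2.** The map $f=h_z(x,\cdot)$ is nonexpansive, and $f^\kappa$ contracts by a factor $1/2$. So $f$ has a unique fixed point $\zeta(x)$, and all its orbits converge to it. Monotonicity of $h$ makes $\zeta$ nondecreasing, and $\zeta(0)=0$. Inequality (2) follows from
$$|z-\zeta(x)|\le|z-f^\kappa(z)|+\tfrac12|z-\zeta(x)|\le\kappa|z-f(z)|+\tfrac12|z-\zeta(x)|.$$
Taking $z=\zeta(x')$ gives $|\zeta(x')-\zeta(x)|\le2\kappa|x'-x|$, which proves the claim about $\mu$.

Let $E(X)=|X|-|h(X)|$ be the amount eliminated in one hour. Then $E(X')-E(X)=\mathbf1^\top(I-P)(X'-X)$, and the entries of $\mathbf1^\top(I-P)$ lie in $[0,1]$. Since $X^g$ is nondecreasing in $g$ and $|X^g|=g$, the claims about $e$ follow. ∎

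**Proof of Proposition 3.** We prove (a); part (b) is symmetric. Let $z^g$ be the peripheral part of $X^g$, and put $\nu_i=|(z_i-z^g)^-|$.

Fix $s\le i<t$ and write $h(X_i)-h(X^g)=Pa$ with $a=X_i-X^g$. The central coordinate of $a$ is nonnegative, so $|a^-|=\nu_i$. Since $Pa\ge-Pa^-$, we have $\nu_{i+1}\le|Pa^-|$. Therefore
$$E(X_i)-e(g)\ge-\mathbf1^\top(I-P)a^-=-|a^-|+|Pa^-|\ge\nu_{i+1}-\nu_i.$$
Summing over $i$ gives $m_t-m_s\le\sum_{i=s+1}^t(u_i-e(g))+\nu_s$. Also $\nu_s\le D_s$, because $\zeta(x_s)\ge z^g$. Now apply (3) at $s$ and at $t$. ∎

**Proof of Proposition 4.** Put $\Delta_t=X_t-X_{t-1}$. While the dose is constant, $\Delta_{t+1}=P_t\Delta_t$ with $P_t\in\mathcal P$. So $S_t$, $|\Delta_t^+|$ and $|\Delta_t^-|$ are all nonincreasing. Let $\nu_t=\min\{|\Delta_t^+|,|\Delta_t^-|\}$.

View a product $\Pi$ of $\kappa$ matrices from $\mathcal P$ as the transition matrix of a Markov chain with killing. From any start, the chain is killed or visits the central compartment with probability at least $1/2$. After a visit, it stays there until the end with probability at least $\kappa^{-\kappa}$. So it ends up killed or central with probability at least $\beta$.

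Let $o^\pm=|\Delta_t^\pm|-|\Pi\Delta_t^\pm|$ and $c^\pm=(\Pi\Delta_t^\pm)_1$. Then $o^\pm+c^\pm\ge\beta\nu_t$, and
$$S_{t+\kappa}\le S_t-o^+-o^--2\min\{c^+,c^-\}\le S_t-\beta\nu_t.$$
Apply this $\lfloor p/(2\kappa)\rfloor\ge p/(4\kappa)$ times, starting from $s+1$. This gives $\nu_{s+p/2+1}\le\bar\nu:=4\kappa S_{s+1}/(\beta p)$.

Hence one of the two parts of $\Delta_t$ has norm at most $\bar\nu$ throughout $(s+p/2,s+p]$. If it is the negative part, then $m_t-m_{t-1}\ge S_{s+p}-2\bar\nu$ in each of these hours. Otherwise the same bound holds for $m_{t-1}-m_t$. Summing over the $p/2$ hours proves the claim. ∎

**Choice of $t_0$ and $p_*$.** Put $\varsigma_j=\omega_j/(5\kappa^2)$. Choose $t_0$ so that $\kappa\rho^{t_0}\le\omega_0/5$. Choose $p_*\ge4\kappa$ so that
$$\rho\,2^{1/p_*}\le1-\frac1{2\kappa},\qquad \frac{4\eta_j}{p_*}\le\frac{\varsigma_j}2,\qquad \frac{2W_j+4\omega_j+8\kappa\varsigma_j/\beta}{p_*}\le\frac{\varsigma_j}4.\tag{5}$$
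These conditions do not depend on $j$. Below we drop the subscript $j$ when the phase is clear.

**Proof of Proposition 5.** Call an hour of phase $j$ *slow* if $S_t\le\varsigma_j$. In Steps 1–5 we consider an initial segment of time in which every hour after $t_0$ is slow. Step 6 shows that all hours are slow. Let $M_t=\max_{s\le t}\xi_s$.

*Step 1: errors.* Each phase lasts at least $p_*$ hours. So for $t$ in phase $j$ we have $S_{t-i}\le2^{1+i/p_*}\varsigma_j$, and the first condition in (5) gives $\kappa\rho^t\le\omega_j/5$. Then (3), (5) and Assumption 3 yield
$$D_t\le\omega,\qquad|\xi_t-\xi_{t-1}|\le\omega,\qquad|y_t-\psi(\xi_t)|\le\omega/5+4\kappa^2\varsigma=\omega.\tag{6}$$

*Step 2: barriers.* Let the hours in $(s,t]$ belong to one phase, and let $g,B\ge0$.

- **(B+)** If $\xi_s\le g$ and the sum of $u-e(g)$ over every subinterval of $(s,t]$ is at most $B$, then $\xi_t\le g+B+4\omega$.
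- **(B−)** If $\xi_s\ge g$ and every such sum is at least $-B$, then $\xi_t\ge g-B-4\omega$.

For (B+), suppose $\xi_t>g$, and let $s'>s$ be the first hour of the final run of levels above $g$. Then $\xi_{s'}\le g+\omega$, and Proposition 3(a) applies from $s'$ to $t$. The proof of (B−) is symmetric.

We will also use two features of the algorithm. Within a phase, $v$ is nondecreasing. Within a phase, the sum of $u-v$ over any interval lies in $[-\eta,\eta]$.

*Step 3: what a block reveals.* Consider an accurate flat block, with high intervals of length $p$. Let $M$ be the highest level reached by its end. Some pair has a response increase of at most $\eta/(8K)+\omega$. By (6), its level increase is at most $\eta/8+3K\omega$. The dose between its two hours is at least $\ell+\eta/p$, including at index $0$. Proposition 3(b) with $g=M$ gives
$$\frac p2\Big(\ell+\frac\eta p-e(M)\Big)\le\frac\eta8+3K\omega+3\omega\le\frac\eta4.$$
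Thus $\ell+\eta/(2p)\le e(M)$. By induction, a block that starts after hour $s$ has
$$\ell\le e(M_s).\tag{7}$$
Apply (B+) with $g=M_s$ and $B=Nr+\eta=2\eta$. It follows that **one block raises $M$ by at most $3\eta$.**

Now consider an accurate rising block. The average increase of $\psi(\xi)$ over its pairs exceeds $\eta/(8K)-3\omega\ge\eta/(16K)$. Therefore
$$\text{the average of }(\xi_{t+p/2}-\xi_t)^+\text{ over its pairs is at least }40\omega.\tag{8}$$
Say that a pair *crosses* a grid point $g\in10\omega\mathbb Z$ if $\xi_t\le g-5\omega$ and $\xi_{t+p/2}\ge g+5\omega$. Every pair whose level increases by at least $20\omega$ crosses some $g$. By (B+) with $B=0$, the rate $e(g)$ is then strictly below the dose in that high interval.

*Step 4: the level stays near its record.* Steps 4 and 5 form an induction over phases. Let phase $j$ start after hour $s$. Write $M^0=M_s$, and let $\ell^0$ be the value of $\ell$ at that time. For $j=0$ we have $M^0=0$ and $\psi(M^0)\le U-1$. For $j\ge1$ the induction hypothesis is that $M^0\ge6\eta$ and
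$$U-G-4\omega\le\psi(M^0)\le U-\tfrac23G,\qquad \xi_s\ge M^0-10\eta,\qquad e(M^0-6\eta)\le\ell^0+16r.\tag{9}$$
We claim that throughout the phase
$$\xi_t\ge M_t-1000\eta.\tag{10}$$

Suppose first that $M_t\ge M^0+3\eta$. Let $t'\le t$ be an hour of the phase with $\xi_{t'}=M_t$, and put $g=M_t-3\eta\ge\xi_s$. If $e(g)$ were at least the base rate at $t'$, then (B+) would give $M_t\le g+\eta+4\omega$, which is false. So $e(g)$ is below that base rate and all later ones in the phase. Applying (B−) from $t'$ gives
$$e(M_t-3\eta)<v,\qquad\xi_t\ge M_t-5\eta,\tag{11}$$
where $v$ is the base rate at $t$.

It remains to treat $M_t<M^0+3\eta$. Put $g_0=M^0-10\eta$. If $g_0\le0$, then (10) is trivial. Otherwise $j\ge1$, and (9) gives $v\ge e(g_0)-15r$. Each flat block adds at least $r/2$ to $v$. So $v\ge e(g_0)$ after thirty flat blocks.

Let the *opening* of the phase run through its thirtieth flat block or its first rising block of index $0$, whichever comes first. Rising blocks of positive index never outnumber flat blocks, so the opening has at most 60 blocks. During the opening, (B−) applies at $g_0$ with $B=60N\cdot15r+\eta=901\eta$. Hence $\xi\ge M^0-912\eta$ there.

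If the opening ends with the thirtieth flat block, the same $B$ works for the whole phase. Otherwise, by (8), its last block crosses some $g\ge M^0-912\eta$ with $e(g)<v$. Then (B−) gives $\xi\ge g-\eta-4\omega\ge M^0-914\eta$ for the rest of the phase. This proves (10).

*Step 5: the ceiling.* We claim that $\psi(M_t)\le U-G/3$ throughout the phase. In the first block this follows from $\psi(M^0)\le U-2G/3$ and Step 3.

For a later block, the preceding block did not end the phase. So it contains an hour $t'$ with $\psi(\xi_{t'})<U-G/2+2\omega$. By (10) and Step 3, $M_t\le\xi_{t'}+1006\eta$. Therefore
$$\psi(M_t)\le U-G/2+2\omega+1006K\eta\le U-G/3.$$
By (6), $y_t<U$.

For $j\ge1$, (9) and (10) give $\psi(\xi_t)\ge U-G-4\omega-G/7$. Hence $y_t\ge U-2G$ and $\xi_t\ge\xi^*-W$. For $j=0$, the last inequality holds because $\xi^*\le\kappa K$.

Suppose the phase ends at hour $t$. Then $\psi(M_t)\ge U-G/2-2\omega$, so $M_t-M^0\ge(G/6-2\omega)/K\ge3\eta$. Thus (11) holds at $t$. Together with (4), these facts give the induction hypothesis for phase $j+1$.

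*Step 6: all hours are slow.* Divide time into the planned stretches of constant dose. Each has even length at least $p_*$. On entering a stretch of phase $j$, the dose changes by at most $4\eta_j/p_*$, including at a change of phase.

We show by induction that each stretch of phase $j$ is slow and ends with $S\le\varsigma_j/4$. Let the stretch be $(s,s+p]$. By the induction hypothesis, or because $S_{t_0}=0$, we have $S_s\le\varsigma_j/2$. Then (5) gives
$$S_{s+1}\le S_s+|u_{s+1}-u_s|\le\varsigma_j.$$
By Proposition 4 the whole stretch is slow. Steps 1–5 therefore apply through its end, and give $|m_{s+p}-m_{s+p/2}|\le W_j+2\omega_j$. Proposition 4 and (5) now give $S_{s+p}\le\varsigma_j/4$. ∎

**Proof of Proposition 6.** All levels in the phase lie in an interval of length $W$, which contains at most $\Gamma$ grid points. Apart from the final block, there are three kinds of blocks.

*Rising blocks of index $i\ge1$.* By (8), the fraction of pairs whose level increases by at least $20\omega$ is at least $20\omega/W>1/\Gamma$. The block has at least $Q\ge\Gamma^2$ high intervals, each with the same number of pairs. So more than $\Gamma$ of them contain a crossing, and two of them cross the same grid point $g$.

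Between these two crossings the level falls from at least $g+5\omega$ to at most $g-5\omega$. All doses in the block lie in $[v-a_i,v+a_i]$. So (B+) and (B−) with $B=0$ give
$$|v-e(g)|<a_i.$$
Between two rising blocks of index $i$ there is a flat block of index $i-1$, which raises $v$ by at least $a_i/(4Q)$. Each combination of $i$ and $g$ therefore accounts for at most $8Q+1$ rising blocks. The total is at most $(8Q+1)\Gamma I_j\le C\log N$.

*Flat blocks.* The number that increase the index is at most $I_j$ plus the previous count.

A flat block of index $I_j$ adds $\eta/(2p_*)$ to $\ell$. By (7), (9) and the Lipschitz property of $e$, the total increase of $\ell$ in the phase is at most $W+22\eta$. For $j=0$ this follows from $e(\xi^*)\le W$. So there are at most $C$ such blocks.

Every other flat block has $r\le v<a_{i+1}\le Nr$ and adds at least $a_{i+1}/(4Q)$ to $v$. It therefore multiplies $v$ by at least $1+1/(4Q)$. There are at most $C\log N$ such blocks.

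*Rising blocks of index $0$.* In a run of consecutive blocks of this kind the dose is a constant $v$. Each block crosses some $g$ with $e(g)<v$. By (B−), the level cannot return to $g-5\omega$ during the run. So the blocks of a run cross distinct grid points, and the run has at most $\Gamma$ blocks. The number of runs is at most one more than the number of flat blocks. ∎

**Proof of Theorem 1.** The doses and pairs of a block are fixed at its start. There are at least $N_j/(4\kappa)$ pairs, and they are disjoint. By Assumption 4 and a Chernoff bound, the conditional probability that a block of phase $j$ is inaccurate is at most
$$4\exp\Big(-\frac{N_j\omega_j^2}{16\kappa\sigma^2}\Big)\le4\exp(-C_0L_j/C_1),$$
where $C_1$ depends only on $\kappa$.

If the first inaccurate block lies in phase $j$, Proposition 6 places it among the first $1+C\log N_j\le C(\log C_0)\exp(L_j)$ blocks of that phase. So, for $C_0>C_1$, the probability that any block is inaccurate is at most
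$$C\log C_0\sum_{j\ge0}\Big(\frac{\delta}{j+2}\Big)^{C_0/C_1-1}.$$
We fix $C_0$, depending only on $\kappa$, so that this is at most $\delta$.

Suppose now that all blocks are accurate. Proposition 5 rules out an overdose, and (7) gives the bound on the doses. By Proposition 6 and (4), phase $j$ starts by hour $CN_j\log N_j$.

Given $w$, take $j=\lceil\log_2(2/w)\rceil$. From the start of that phase onward, $y_t\ge U-w$. We have $4^j\le16/w^2$, $L_j\le C\log((\log n)/\delta)$ and $\log N_j\le C\log n$. Hence $N_j\log N_j\le C\,R(w,\delta)$.

Finally, phase $j$ contributes at most $CG_j^2N_j\log N_j\le C\sigma^2L_j\log N_j$ to the sum of squares, and the first $t_0$ hours contribute at most $C$. At most $C\log T$ phases start by hour $T\ge N_0$. Each has $N_j\le8T$ and $L_j\le C\log((\log T)/\delta)$. ∎

**Proof of Corollary 1.** Give no drug for $C\sigma^2\log(1/\delta)$ hours. The mean $\hat y$ of the lab values then satisfies $|\hat y-y_b|\le y_b/10$ with probability at least $1-\delta/2$. On this event, $U=2.25\hat y$ lies in $[2y_b,2.5y_b]$. Restart the clock and apply Theorem 1 with risk $\delta/2$ and $w=1\le y_b/2$. ∎

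**Proof of Proposition 7.** (a) We have $y_t^{\theta'}\ge(1+\bar w)(1-\bar w/4)>1$.

(b) Write $x=x^\theta$, $x'=x^{\theta'}$ and $\Delta=x'-x\ge0$. Then
$$\Delta_{t+1}-\Delta_t=\chi\big(\min\{x_t,\theta\}-\min\{x'_t,\theta'\}\big),\tag{12}$$
which implies
$$\Delta_{t+1}-\Delta_t\le\chi s_0,\qquad\Delta_t-\Delta_{t+1}\ge\chi\min\{\Delta_t,\theta'-x_t\}.$$
Let $t$ be the first hour with $\Delta_t>5\bar w$, if there is one. Then $t>5J$. For $1\le i\le J$, the first inequality gives $\Delta_{t-i}\ge4\bar w$ and $\Delta_{t-i}-\Delta_{t-i+1}\le\chi\bar w$. The second then forces $x_{t-i}\ge\theta'-\bar w$. Hence $x'_{t-i}\ge\theta'+3\bar w\ge1+\bar w$, and (a) gives $\tau(\theta')<t$.

This shows that $\Delta_t\le5\bar w$ for $t\le\tau(\theta')$, and likewise with $\theta''$ in place of $\theta'$. By induction on $t$, the recursion $x_{t+1}^\theta=\max\{\alpha x^\theta_t,\,x^\theta_t-\chi\theta\}+u_{t+1}$ makes $x_t^\theta$ convex in $\theta$. Therefore
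$$x_t^{\theta'}-x_t^\theta\le\frac{\theta-\theta'}{\theta-\theta''}\,\big(x_t^{\theta''}-x_t^\theta\big).$$
This proves the bound for $x$. Averaging with the weights $\lambda_i$ proves it for $y$.

(c) Since $y_t\le1$ at all times, $y_{b,t}\le\gamma_3/(1-\gamma_2)$ at all times. By (1),
$$bx_t\ge y_t-\gamma_1-\frac{(1-\gamma_1)\gamma_3}{1-\gamma_2}=y_t-1+b.$$
So $x'_t\ge x_t\ge1-\bar w\ge\theta$ for $t\ge T$. By (12), $\Delta$ then grows by $\chi(\theta-\theta')$ each hour. It is at least $6\bar w$ at the stated time, and (b) completes the proof. ∎

**Proof of Proposition 8.** The dose $u_t$ is chosen before $\tilde y_t$ is seen. So, for any fixed $\bar t$, the time $\min\{\tau-1,\bar t\}$ is a stopping time for the policy's randomness and the lab values.

At this time the likelihood ratio $d\mathbb P/d\mathbb P'$ equals $\exp(\mathcal M-V_0/2)$. Here $\mathcal M$ is a $\mathbb P'$-martingale with conditionally Gaussian increments, and its predictable variation is $V_0\le V$. On $\mathcal A$, the square of the ratio is at most $\exp(\bar V)\exp(2\mathcal M-2V_0)$. The last factor has $\mathbb P'$-mean one. Cauchy–Schwarz gives the claim for $\mathcal A\cap\{\tau\le\bar t\}$. Now let $\bar t\to\infty$. ∎

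**Proof of Theorem 2.** Put $c=b^2/800$. Suppose, for a contradiction, that the policy meets the hypotheses with $T=\lfloor c\,R(w,\delta)\rfloor$. Define
$$L=\log\frac{\log n}\delta,\qquad\Lambda=\frac{25\,T\bar w^2}{\sigma^2},\qquad s_1=\frac{6\bar w}{\chi T},\qquad H=\log\frac{s_0}{2s_1}=\log\frac{\chi T}{12J}.$$
For small $w_0$ we have $1\le\Lambda\le(L\log n)/32$ and $H\ge\frac12\log n\ge1$. In particular, $8\Lambda/H\le L/2$.

Fix $\theta$ in the upper half of $\Theta_w$. We consider the alternatives $\theta'=\theta-s$ for $s\in[s_1,s_0/2]$. We weight them by the measure $ds/s$, which has total mass $H$. Let $V(\theta,\theta')$ be the quantity in Proposition 8. If patient $\theta$ settles by $T$, Proposition 7(c) gives $\tau(\theta')<2T$ for all these alternatives.

*Step 1: the scales share the information.* Let $f_t=\inf\{\theta''\in\Theta_w:\tau(\theta'')>t\}$. If $\tau(\theta')>t$, then $s\le\theta-f_t$, and Proposition 7(b) gives
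$$0\le y^{\theta'}_{t'}-y^\theta_{t'}\le\frac{5\bar w\,s}{\theta-f_t}\qquad\text{for all }t'\le t.\tag{13}$$
Note that $\int_0^a(s/a)^2\,ds/s=1/2$ for every $a>0$. So, when $\theta$ settles,
$$\int V(\theta,\theta-s)\,\frac{ds}s\le2T\cdot\frac{25\bar w^2}{2\sigma^2}=\Lambda.$$
The alternatives with $V>8\Lambda/H$ then have measure at most $H/8$.

*Step 2: the doses reveal the scale.* Let $n_0=\lfloor\sigma^2/(50\bar w^2)\rfloor\ge1$. There are at most $9\Lambda$ multiples of $n_0$ in $[0,2T)$. When $\tau(\theta')$ is finite, let $t^\circ$ be the largest multiple of $n_0$ strictly below it, and put
$$F(\theta')=\theta'-f_{t^\circ}\ge0.$$
This quantity is determined by $\theta'$ and the doses through $\tau(\theta')$. It does not involve $\theta$.

If $F<s/(72\Lambda)$, then $s\le\theta-f_{t^\circ}<(1+1/(72\Lambda))s$. For each value of $t^\circ$, such $s$ have measure at most $1/(72\Lambda)$. So, when $\theta$ settles, these alternatives have total measure at most $1/8\le H/8$.

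If $F>2\sqrt\Lambda\,s$ and $\tau(\theta')<2T$, then (13) shows that the hours through $t^\circ$ contribute at most $2\Lambda s^2/F^2\le1/2$ to $V$. Fewer than $n_0$ hours remain, and they also contribute at most $1/2$. By Proposition 8 and $\delta$-safety, this event has $\mathbb P_\theta$-probability at most $\sqrt{\exp(1)\delta}<0.17$ for each $s$.

Now define
$$\mathcal A(\theta,\theta')=\Big\{\tau(\theta')<2T,\quad V(\theta,\theta')\le\frac{8\Lambda}H,\quad\frac s{72\Lambda}\le F(\theta')\le2\sqrt\Lambda\,s\Big\}.$$
The preceding bounds give
$$\int\mathbb P_\theta\big(\mathcal A(\theta,\theta-s)\big)\frac{ds}s\ge\frac12\cdot\frac{3H}4-0.17H\ge\frac H5.$$
Proposition 8 and Cauchy–Schwarz then yield
$$\int\mathbb P_{\theta-s}\big(\mathcal A(\theta,\theta-s)\big)\frac{ds}s\ge\frac H{25}\exp(-8\Lambda/H).\tag{14}$$

*Step 3: the scales share the risk.* Integrate (14) over $\theta$ in the upper half of $\Theta_w$, and change variables from $(\theta,s)$ to $(\theta',s)$.

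Fix $\theta'$ and a dose sequence. The event $\mathcal A(\theta'+s,\theta')$ requires that $\theta'$ be overdosed and that $s\in[F/(2\sqrt\Lambda),\,72\Lambda F]$. This interval has measure at most $\log(144\Lambda^{3/2})$. Since the policy is $\delta$-safe,
$$\frac{s_0}2\cdot\frac H{25}\exp(-8\Lambda/H)\le s_0\,\delta\,\log(144\Lambda^{3/2}).$$
We have $H/\delta\ge\exp(L)/2$, $8\Lambda/H\le L/2$ and $\Lambda\le L\exp(L)$. It follows that $\exp(L/2)\le CL$. This is false for small $w_0$, because $L\ge\log\log(1/w)$. ∎

**Proof of Theorem 3.** Let $\theta=1-\bar w$, and let $\theta'$ range over the lower half of $\Theta_w$. On the event in the statement, Proposition 7(c) gives $\tau(\theta')<T+\lceil12J/\chi\rceil$. Propositions 7(b) and 8 then give $T+CJ\ge cn$. So for small $w_0$ we have $T\ge cn$, with a smaller $c$, and $\tau(\theta')<2T$.

Call an hour $t<\tau(\theta')$ *saturated* if $x_t^{\theta'}>\theta'$, and let $N(\theta')$ count these hours. In an unsaturated hour, (12) gives $\Delta_{t+1}=\alpha\Delta_t$. Also $\Delta_t\le5\bar w$ for $t\le\tau(\theta')$. By Jensen's inequality,
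$$V(\theta,\theta')\le\sigma^{-2}\sum_{t<\tau(\theta')}\Delta_t^2\le\frac{C\bar w^2}{\sigma^2}\,N(\theta').$$

Fix $a>0$. Call hour $t$ *low* if $u_{t+1}\le\chi(\theta'-a)$ and *high* if $u_{t+1}\ge\chi(\theta'+a)$. The first $2T$ doses split into at most $Z+1$ nondecreasing runs. In each run, the low hours form an interval and so do the high hours.

A low hour cannot take an unsaturated patient into saturation. So the saturated low hours of a run are consecutive, and $x^{\theta'}$ falls by at least $\chi a$ in each. At most $3\bar w/(\chi a)+1$ of them have $x^{\theta'}<1+\bar w$. By Proposition 7(a), at most $J-1$ have $x^{\theta'}\ge1+\bar w$. The same counts hold for saturated high hours, in each of which $x^{\theta'}$ rises by at least $\chi a$.

A given hour is neither low nor high for a set of $\theta'$ of length at most $2a$. The range of $\theta'$ has length $\bar w/(2J)$. So the average of $N(\theta')$ over that range is at most
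$$2(Z+1)\Big(\frac{3\bar w}{\chi a}+J\Big)+\frac{8TJa}{\bar w}.$$
Choose $a=\bar w\sqrt{(Z+1)/(TJ)}$. By Markov's inequality and Fubini's theorem, some $\theta'$ satisfies $\mathbb P_\theta(\tau(\theta')<\infty,\ V\le\bar V)\ge1/4$, where
$$\bar V=\frac{C\bar w^2}{\sigma^2}\Big(\sqrt{(Z+1)TJ}+(Z+1)J\Big).$$
Proposition 8 gives $\bar V\ge\log(1/(16\delta))\ge\frac13\log(1/\delta)$. Hence either $(Z+1)TJ\ge cn^2$ or $(Z+1)J\ge cn$. Since $T\ge cn$ and $J\le C\log(1/w)$, both cases give the theorem. ∎

**Proof of Proposition 9.** Consider a second patient with state $(x',z)$, response $y'_t=x'_t$, and
$$h(x',z)=(x'-f,\;z+f),\qquad f=\tfrac12\min\{x',(T-z)^+\}.$$
This map is piecewise linear. Its Jacobians are nonnegative, have column sums one, and have top left entry at least $1/2$. So Assumptions 1, 2(i) and 3 hold, with $\mathcal P$ the convex hull of the Jacobians. The total $m_t=x'_t+z_t$ equals the cumulative dose, and $z_t\le T$ at all times.

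Let $s$ be the first hour with $m_s>T$. The two patients have identical responses through hour $s$.

Suppose the linear patient settles by $T$. Then $u_t\le x_t\le1$, so $s>T$. Also $s$ is finite, because that patient eliminates at least $1/4$ in every hour from $T$ onward. Moreover,
$$m_{s+7}-m_s=x_{s+7}-x_s+\frac12\sum_{t=s}^{s+6}x_t\ge-\frac12+\frac74>1.$$
Hence $x'_{s+7}\ge m_{s+7}-T>1$, and $\tau\le s+7$. Before $\tau$ both responses lie in $[0,1]$, so $V\le6$. Proposition 8 bounds the probability of settling by $\exp(3)\sqrt\delta\le21\sqrt\delta$. ∎
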